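\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\hfill $\blacksquare$}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
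\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bla}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\h}{\mathsf{H}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\reach}{\mathrm{reach}}
\newcommand{\rank}{\mathrm{rank}}

\begin{document}
\title{A Sharp Tubular Neighborhood Theorem for the Regularization of
Algebraic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A singular algebraic problem with empirical data can be regularized by
projecting the data onto a complex analytic manifold, provided the data lie
in a tubular neighborhood of it. We determine how much data error can be
tolerated. If the normalized Jacobian of the defining equations has Lipschitz
constant $L$ around the exact data point, the projection exists uniquely for
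errors below $\sqrt{\sqrt2-1}\,/L$. This radius is optimal, and we also find
the optimal Lipschitz constant of the projection for every smaller error
bound. For every complex analytic manifold, suitable equations certify the
true radius within a factor of 6. For models that involve a solution variable
we obtain a radius that is optimal within a factor of 7 for every value of
the condition number.
\end{abstract}

\section{Introduction}

Ranks, multiple roots, greatest common divisors and Jordan structures are
destroyed by almost every perturbation of the data. Kahan \cite{Kahan}
observed that the sensitivity of such problems is finite when the data move
along a manifold on which the structure is preserved. Empirical data lie off
that manifold, and a natural remedy is to replace them with the nearest point
on it. Zeng \cite{Zeng} justifies this remedy by a Tubular Neighborhood
Theorem: a complex analytic manifold has an open neighborhood in which the
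nearest point exists, is unique and is locally Lipschitz continuous. The
theorem specifies neither the size of the neighborhood nor the Lipschitz
constant.

How accurate must the data be? The largest admissible error at an exact data
point is the local reach of Federer \cite{Federer}. The qualitative theory is
well developed. The maximal domain and the regularity of the projection are
studied in \cite{DH,LS}, and its derivative is expressed through the curvature
at the nearest point in \cite{BV,LS}. Among the bounds in terms of equations,
B\"urgisser, Cucker and Lairez \cite[Theorem 3.3]{BCL} prove that the local
reach is at least $1/(14\gamma)$, where $\gamma$ is Smale's invariant. For
quadratic equations, Cifuentes, Agarwal, Parrilo and Thomas \cite{CAPT} certify
the nearest point by the convexity of the Lagrangian, and bound the multiplier
by a singular value of the Jacobian at that point. In terms of the Lipschitz
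constant $L$ of the normalized Jacobian, a direct use of that estimate gives
the radius $1/(3L)$ (see \S\ref{s:ls}).

The closest work is by La Valle and Tonelli-Cueto \cite{LT}. Theorem 5.2 in
the arXiv version of their paper asserts, for real equations, that the local
reach is at least $r$ whenever $Lr<1$ on the ball of radius $r$, and their
bound $1/(5\gamma)$ is deduced from it. That assertion is too strong:
Theorem~\ref{t:opt} below shows that it fails for a rectangular hyperbola.

In this paper we prove that the correct constant is
\[ \rho_* ~=~ \sqrt{\sqrt2-1} ~=~ 0.6435\ldots \]
More precisely, for $0<\omega<1$ the projection has Lipschitz constant
$1/(1-\omega)$ on the ball of radius $\rho(\omega)/L$, where
\begin{equation}\label{rho}
\rho(\omega) ~=~ \omega\,\sqrt{\frac{2}{\sqrt{1+\omega^2}}-1},
\qquad \rho(1)=\rho_*,
\end{equation}
and it is obtained there by minimizing a strongly convex function
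(Theorem~\ref{t:tnt}). The equations may be overdetermined. The radius and all
these Lipschitz constants are attained by the manifold of $2\times2$ matrices
with eigenvalues $\pm1$ (Theorem~\ref{t:opt}). A converse
(Theorem~\ref{t:conv}) shows that the method loses at most a factor of 6 on any
complex analytic manifold. Theorem~\ref{t:model} carries the result over to the
models $\bff(\bu,\bv)=\bo$ of \cite{Zeng}.

The proof uses three known devices: an exact penalty function \cite{HM}, the
two-point inequality for functions with Lipschitz gradient \cite{Wells,THG},
and the practice, from the performance analysis of first order methods
\cite{DT,THG}, of adding such inequalities with weights that complete a square.
The new step is the identity (\ref{id}). It gives the exact size of the
Lagrange multiplier in terms of the data error, with no information on where
the nearest point lies.

\section{Preliminaries}

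Throughout, $\cU$, $\cV$ and $\cW$ are finite-dimensional complex inner product
spaces. The real part of the inner product is written $\ip{\bx}{\by}$, and
gradients and convexity refer to this real inner product. The open ball of
center $\bx$ and radius $r$ is $B(\bx,r)$. The orthogonal projection onto a
subspace $\cN$ is $P_\cN$. A linear mapping $J$ has adjoint $J^\h$ and
Moore--Penrose inverse $J^\dagger$. Linear and multilinear mappings carry
operator norms. The derivatives of a mapping $\bff$ are $\bff'$, $\bff''$,
$\bff^{(j)}$, and subscripts denote partial Jacobians. A {\em manifold} is an
embedded complex analytic submanifold of pure dimension. It need not be closed.

For $\bu_0\in\Pi\subset\cU$, let $\reach(\Pi,\bu_0)$ be the supremum of all $r$
such that every point of $B(\bu_0,r)$ has exactly one nearest point in $\Pi$.

The function $\rho$ in (\ref{rho}) increases strictly on $[0,1]$. Indeed, with
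$w=\sqrt{1+\omega^2}$ we have $\rho^2=(w^2-1)(2-w)/w$, whose derivative
$2(1-w+w^{-2})$ is positive for $1\le w\le\sqrt2$.

\section{Defining systems of complex analytic manifolds}

We measure equations by the affine invariant Lipschitz condition of the
Newton--Kantorovich theory. A point within $r$ of $\bu_0\in\Pi$ can have a
nearest point almost $2r$ away from $\bu_0$, so the equations must describe
$\Pi$ on the doubled ball.

\begin{definition}[Defining System]\label{d:sys}
Let $\bu_0\in\Pi\subset\cU$ and $r,L>0$. An {\em $(r,L)$-system} for $\Pi$ at
$\bu_0$ is a holomorphic mapping $\bff:B(\bu_0,2r)\to\cW$ such that, with
$J=\bff'(\bu_0)$,
\begin{itemize}
\item[\em (i)] $\bff^{-1}(\bo)=\Pi\cap B(\bu_0,2r)$;
\item[\em (ii)] near $\bu_0$, the set $\Pi$ is a manifold of codimension
$\rank(J)$;
\item[\em (iii)] $\|J^\dagger(\bff'(\bx)-\bff'(\by))\|\le L\,\|\bx-\by\|$ for
all $\bx,\by\in B(\bu_0,2r)$.
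\end{itemize}
\end{definition}

Condition (ii) is automatic when $J$ is surjective. The set $\Pi$ is allowed to
have singular points elsewhere in the ball. An $(r,L)$-system restricts to an
$(r',L)$-system for every $r'<r$. A manifold is locally the zero set of a
submersion, so at each of its points it has systems with $Lr$ as small as
desired.

Our main theorem will say that $\reach(\Pi,\bu_0)\ge r$ if there is a system
with $Lr\le\rho_*$. We first show that such systems exist on the scale of the
true reach.

\begin{theorem}[Defining System Theorem]\label{t:conv}
Let $\Pi$ be a manifold, $\bu_0\in\Pi$, and let $R$ be a finite number with
$0<R\le\reach(\Pi,\bu_0)$. Then $\Pi$ has an $(r,L)$-system at $\bu_0$ with
$r=R/6$ and $Lr=3/5<\rho_*$.
\end{theorem}

{\bf Proof.}
Translate and rescale so that $\bu_0=\bo$ and $R=1$. Let $\cT$ be the tangent
space at $\bo$ and $\cN=\cT^\perp$. A limit point of $\Pi$ in $B(\bo,1)$ has a
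nearest point in $\Pi$, necessarily itself. Hence $\Pi\cap B(\bo,1)$ is closed
in $B(\bo,1)$.

We use the following known fact (\cite[Theorem 4.8(6)]{Federer}, and
\cite[Proposition 2]{LS} for manifolds that are not closed): if a normal segment
issuing from a point of a smooth submanifold stays in an open set where nearest
points exist uniquely, then that point is the nearest point all along the
segment. Thus $\|\by-s\bnu\|\ge s$ for all $\by\in\Pi$, all unit $\bnu\in\cN$
and all $0<s<1$. Consequently
\begin{equation}\label{flat}
\|P_\cN\by\|\le\tfrac12\|\by\|^2,\qquad
\|P_\cT\by\|^2\ge\|\by\|^2-\tfrac14\|\by\|^4 \qquad(\by\in\Pi).
\end{equation}
Let $\Delta$ be the open ball of radius $\sqrt3/2$ about $\bo$ in $\cT$, and let
\[ Y=\{\by\in\Pi\cap B(\bo,1)\mid P_\cT\by\in\Delta\}. \]
The function $s^2-s^4/4$ increases to $3/4$ on $[0,1]$, so
$P_\cT:Y\to\Delta$ is proper by (\ref{flat}). Its fibers are compact analytic
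sets in $\cU$, hence finite. A proper finite holomorphic mapping between
manifolds of equal dimension, with connected target, is a branched covering
\cite{Chirka}. By (\ref{flat}) the fiber over $\bo$ is $\{\bo\}$, and there the
mapping is a local biholomorphism. The covering therefore has one sheet.

So $Y$ is the graph of a holomorphic mapping $\psi:\Delta\to\cN$ with
$\psi(\bo)=\bo$, $\psi'(\bo)=0$ and $\|\psi\|<1/2$. For $\|\bt\|<1/3$ and a unit
vector $\bh\in\cT$, Cauchy's estimate gives
\[ \|\psi''(\bt)(\bh,\bh)\|\le\big(\tfrac{\sqrt3}{2}-\tfrac13\big)^{-2}
<\tfrac{18}{5}. \]
Polarization and the parallelogram law give the same bound for
$\|\psi''(\bt)\|$. Hence $\bff(\by)=P_\cN\by-\psi(P_\cT\by)$, for which
$J=P_\cN$, is a $(\frac16,\frac{18}5)$-system. \qed

\section{Case studies of defining systems}

\subsection{Matrices of rank one}\label{s:rank}

Let $\Pi$ be the set of $m\times n$ matrices of rank at most one, $m,n\ge2$,
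with the Frobenius norm. Let $\bff$ list all $2\times2$ minors. By unitary
invariance we may take the exact data to be $\mathrm{diag}(\sigma,0,\ldots,0)$
with $\sigma>0$. Then $\rank(J)=(m-1)(n-1)$ is the codimension of $\Pi$, and
\[ J^\dagger\bff\left(\begin{bmatrix}a&\bd^\tr\\ \bc&X\end{bmatrix}\right)
=\frac1\sigma\begin{bmatrix}0&\bo^\tr\\ \bo&aX-\bc\,\bd^\tr\end{bmatrix}. \]
The second derivative of $aX-\bc\,\bd^\tr$ is the bilinear mapping
$a_1X_2+a_2X_1-\bc_1\bd_2^\tr-\bc_2\bd_1^\tr$, of norm at most one by the
Cauchy--Schwarz inequality. So $\bff$ is an $(r,1/\sigma)$-system for every $r$.

\subsection{Matrices with prescribed eigenvalues}\label{s:quad}

Let $A=\mathrm{diag}(1,-1,-1)$ and
\[ \cQ=\{\bz\in\CC^3\mid \bz^\tr A\,\bz=1\}. \]
The linear mapping
\[ \bz\longmapsto
\begin{bmatrix}z_1&z_2+iz_3\\-z_2+iz_3&-z_1\end{bmatrix} \]
multiplies norms by $\sqrt2$ and carries $\cQ$ onto the matrices with
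eigenvalues $1$ and $-1$. The function $f(\bz)=\frac12(\bz^\tr A\bz-1)$ has
Jacobian $(A\bz)^\tr$. At any $\bp\in\cQ$ it is therefore an $(r,L)$-system for
every $r$, with $L=1/\|\bp\|$.

\subsection{General polynomial systems}\label{s:gamma}

Let $\bff:\cU\to\cW$ be polynomial or entire, but not affine. Suppose
$\bff(\bu_0)=\bo$ and $J=\bff'(\bu_0)$ is surjective. Smale's invariant is
\[ \gamma=\sup_{j\ge2}\Big\|\frac{J^\dagger\bff^{(j)}(\bu_0)}{j!}
\Big\|^{1/(j-1)}. \]
Summing the Taylor series gives
$\|J^\dagger\bff''(\by)\|\le2\gamma\,(1-\gamma\|\by-\bu_0\|)^{-3}$ for
$\gamma\|\by-\bu_0\|<1$. Thus $\bff$ is an $(r,L)$-system for its zero set with
$r=1/(8\gamma)$ and $Lr=16/27<\rho_*$. If $\bff$ is quadratic, it is an
$(r,2\gamma)$-system for every $r$.

\section{The penalized least squares problem}\label{s:ls}

Let $\bff$ be an $(r,L)$-system at $\bu_0$ and put
\[ F=J^\dagger\bff,\qquad \cN=(\ker J)^\perp,\qquad Z=F^{-1}(\bo). \]
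Then $F$ takes values in $\cN$, its Jacobian is $L$-Lipschitz, and
$F'(\bu_0)=P_\cN$. The set $Z$ contains $\Pi\cap B(\bu_0,2r)$, with equality if
$J$ is surjective.

A regular point $\bx\in Z$ nearest to $\bb\in B(\bu_0,r)$ satisfies
$\bb-\bx=F'(\bx)^\h\bla$ for a multiplier $\bla\in\cN$, and the Lagrangian is
strictly convex if $L\|\bla\|<1$. When $2Lr<1$, perturbation of singular values
gives $\|\bla\|<r/(1-2Lr)$, which suffices for $Lr\le1/3$. The next lemma
replaces this estimate by an exact one. For $0<\omega\le1$ define
\begin{equation}\label{par}
\tau=\frac2{\sqrt{1+\omega^2}}-1,\quad
k=\frac{1-\tau}{1+\tau},\quad
c_1=\frac{\tau\omega^2}{1-\tau},\quad
c_2=\frac{\tau\omega}{1+\tau}.
\end{equation}
Then $\sqrt2-1\le\tau<1$, $\rho(\omega)^2=\tau\omega^2$ and
$\omega^2=(1-\tau)(3+\tau)/(1+\tau)^2$. Also $0<k=\sqrt{1+\omega^2}-1<\omega$,
so that $c_1/c_2=\omega/k>1$.

\begin{lemma}\label{l:key}
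Let $0<\omega\le1$. For any vectors $\bx,\be,\bg$, with
$D=\|\bx\|^2-\|\bg-\be\|^2$ and $E=2\ip{\be+\bg}{\bx}$,
\begin{equation}\label{id}
\|\bx+\omega\bg\|^2=\rho(\omega)^2\|\be\|^2+c_1D+c_2E
+\frac{\|k\bx+\omega(\bg-\tau\be)\|^2}{1-\tau}.
\end{equation}
If $\varphi$ is a real function with $1$-Lipschitz gradient on a ball centered
at $\bo$ and $\varphi(\bo)=0$, then every $\bx$ in that ball satisfies
\begin{equation}\label{key}
\|\bx+\omega\nabla\varphi(\bx)\|^2~\ge~
\rho(\omega)^2\|\nabla\varphi(\bo)\|^2+4c_2\,\varphi(\bx).
\end{equation}
\end{lemma}

{\bf Proof.}
The coefficients on the right of (\ref{id}) are
\begin{align*}
\|\bx\|^2&:~ c_1+\tfrac{k^2}{1-\tau}
 =\tfrac{\tau(3+\tau)+1-\tau}{(1+\tau)^2}=1, &
\ip{\bx}{\bg}&:~ 2c_2+\tfrac{2k\omega}{1-\tau}=2\omega,\\
\|\bg\|^2&:~ -c_1+\tfrac{\omega^2}{1-\tau}=\omega^2, &
\ip{\bx}{\be}&:~ 2c_2-\tfrac{2k\omega\tau}{1-\tau}=0,\\
\|\be\|^2&:~ \tau\omega^2-c_1+\tfrac{\tau^2\omega^2}{1-\tau}=0, &
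\ip{\bg}{\be}&:~ 2c_1-\tfrac{2\tau\omega^2}{1-\tau}=0.
\end{align*}
This proves the identity. Now take $\be=\nabla\varphi(\bo)$ and
$\bg=\nabla\varphi(\bx)$. The Lipschitz condition gives $D\ge0$. Hence the point
$\by=\frac12(\bx+\bg-\be)$ has norm at most $\|\bx\|$ and lies in the ball.
Taylor's inequalities at $\bx$ and at $\bo$ give
\[ \varphi(\bx)+\ip{\bg}{\by-\bx}-\tfrac12\|\by-\bx\|^2~\le~\varphi(\by)~\le~
\ip{\be}{\by}+\tfrac12\|\by\|^2. \]
On substituting $\by$, the outer inequality becomes $4\varphi(\bx)\le D+E$.
Therefore
\[ c_1D+c_2E=(c_1-c_2)D+c_2(D+E)\ge4c_2\,\varphi(\bx), \]
and (\ref{key}) follows from (\ref{id}). \qed

Inequality (\ref{key}) shows that a penalty weak enough to preserve convexity
is still strong enough to enforce the equations.

\begin{lemma}\label{l:pen}
Let $0<\omega<1$ and $Lr\le\rho(\omega)$. For each $\bb\in B(\bu_0,r)$ the
function
\begin{equation}\label{Phi}
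\Phi_\bb(\by)=\tfrac12\|\by-\bb\|^2+\frac\omega L\,\|J^\dagger\bff(\by)\|
\end{equation}
is strongly convex on $B(\bu_0,2r)$ and has a unique minimizer $\bx=\pi(\bb)$
there. Moreover:
\begin{itemize}
\item[\em (i)] $\pi$ is Lipschitz continuous with constant $1/(1-\omega)$;
\item[\em (ii)] $\bx\in Z$, and
$\|\by-\bb\|^2\ge\|\bx-\bb\|^2+(1-\omega)\|\by-\bx\|^2$ for all $\by\in Z$;
\item[\em (iii)] $\bb=\bx+F'(\bx)^\h\bla$ for some $\bla\in\cN$ with
$L\|\bla\|\le\omega$;
\item[\em (iv)] $F'(\bx)$ maps $\cU$ onto $\cN$.
\end{itemize}
\end{lemma}

{\bf Proof.}
Assume $\bu_0=\bo$. For $\bnu\in\cN$ with $\|\bnu\|\le1$ put
$\varphi_{\bnu}=\ip{F}{\bnu}/L$. Its gradient $F'(\cdot)^\h\bnu/L$ is
$1$-Lipschitz, $\varphi_{\bnu}(\bo)=0$ and $\nabla\varphi_{\bnu}(\bo)=\bnu/L$.

(i) Each $\varphi_{\bnu}+\frac12\|\cdot\|^2$ is convex, and so is their supremum
$\|F\|/L+\frac12\|\cdot\|^2$. Hence $\Phi_\bb-\frac{1-\omega}2\|\cdot\|^2$ is
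convex. The closed ball of center $\bb$ and radius $\|\bb\|$ lies in
$B(\bo,2r)$, and $\Phi_\bb>\Phi_\bb(\bo)$ outside it. So a unique minimizer $\bx$
exists, and
\begin{equation}\label{grow}
\Phi_\bb(\by)\ge\Phi_\bb(\bx)+\tfrac{1-\omega}2\|\by-\bx\|^2
\qquad(\by\in B(\bo,2r)).
\end{equation}
Let $\tilde\bx=\pi(\tilde\bb)$. Adding (\ref{grow}) at $\by=\tilde\bx$ to the
corresponding inequality for $\tilde\bb$ at $\by=\bx$ yields
$\ip{\tilde\bx-\bx}{\tilde\bb-\bb}\ge(1-\omega)\|\tilde\bx-\bx\|^2$. This proves
(i).

(ii) Suppose $F(\bx)\ne\bo$ and let $\bnu=F(\bx)/\|F(\bx)\|$. Then $\Phi_\bb$ is
differentiable at $\bx$, and the vanishing of its gradient reads
$\bb=\bx+\omega\nabla\varphi_{\bnu}(\bx)$. Since $\varphi_{\bnu}(\bx)>0$,
inequality (\ref{key}) gives $\|\bb\|>\rho(\omega)/L\ge r$, a contradiction. So
$\bx\in Z$, and the inequality in (ii) is (\ref{grow}).

(iii) Since $F(\bx)=\bo$ and the one-sided directional derivatives of $\Phi_\bb$
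at $\bx$ are nonnegative, we have
$\ip{\bb-\bx}{\bh}\le\frac\omega L\|F'(\bx)\bh\|$ for all $\bh$. The right side
is the support function of the compact convex set
$\{F'(\bx)^\h\bla\mid\bla\in\cN,\ L\|\bla\|\le\omega\}$. This set therefore
contains $\bb-\bx$.

(iv) Otherwise $F'(\bx)^\h\bmu=\bo$ for some nonzero $\bmu\in\cN$. As
$L\|\bla\|<1$, there is a real $t$ for which $\bnu=L(\bla+t\bmu)$ is a unit
vector. Then $\bb=\bx+\nabla\varphi_{\bnu}(\bx)$ and $\varphi_{\bnu}(\bx)=0$.
Inequality (\ref{key}), with $1$ in place of $\omega$, gives
$\|\bb\|\ge\rho_*/L>r$, again a contradiction. \qed

\section{Sharp Tubular Neighborhood Theorem}

It remains to pass from $Z$ to $\Pi$. For an overdetermined system, multiplying
by $J^\dagger$ discards equations, and $Z$ can be the larger set. Analytic
continuation shows that the projection never meets the extra points.

\begin{theorem}[Sharp Tubular Neighborhood Theorem]\label{t:tnt}
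Let $\Pi\subset\cU$ have an $(r,L)$-system $\bff$ at $\bu_0$ with
\[ L\,r~\le~\sqrt{\sqrt2-1}. \]
\begin{itemize}
\item[\em (i)] Every $\bb\in B(\bu_0,r)$ has a unique nearest point $\pi(\bb)$ in
$\Pi$. The projection $\pi$ is real analytic, and near $\pi(\bb)$ the set $\Pi$
is a manifold of the same dimension as near $\bu_0$.
\item[\em (ii)] If $Lr\le\rho(\omega)$ with $0<\omega<1$, then
\[ \|\pi(\bb)-\pi(\tilde\bb)\|\le\frac{\|\bb-\tilde\bb\|}{1-\omega}
\qquad\mbox{for all }\bb,\tilde\bb\in B(\bu_0,r), \]
and $\pi(\bb)$ is the minimizer on $B(\bu_0,2r)$ of the strongly convex function
{\em (\ref{Phi})}.
\end{itemize}
\end{theorem}

{\bf Proof.}
The ball $B(\bu_0,r)$ is the union of the smaller concentric balls, so we may
assume $Lr\le\rho(\omega)$ for some $\omega<1$. Let $\pi$ be the mapping of
Lemma~\ref{l:pen}. It sends each $\bb\in B(\bu_0,r)$ to its unique nearest point
in $Z$. We first note:
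\begin{itemize}
\item[$(*)$] If $\by\in Z$, $\bmu\in\cN$, $L\|\bmu\|<1$ and
$\tilde\bb=\by+F'(\by)^\h\bmu$ lies in $B(\bu_0,r)$, then $\pi(\tilde\bb)=\by$.
\end{itemize}
Indeed, the Lagrangian $\frac12\|\cdot-\tilde\bb\|^2+\ip{F}{\bmu}$ is strictly
convex on $B(\bu_0,2r)$, is stationary at $\by$, and equals
$\frac12\|\cdot-\tilde\bb\|^2$ on $Z$.

Fix $\bb$, and take $\bx=\pi(\bb)$ and $\bla$ from Lemma~\ref{l:pen}. Consider the
real analytic mapping
\[ \Psi:B(\bu_0,2r)\times\cN\to\cU\times\cN,\qquad
\Psi(\by,\bmu)=\big(\by+F'(\by)^\h\bmu,\ F(\by)\big). \]
Its derivative at $(\bx,\bla)$ is
$(\bh,\bmu)\mapsto(C\bh+F'(\bx)^\h\bmu,\ F'(\bx)\bh)$, where the real Hessian $C$
of the Lagrangian satisfies $\ip{C\bh}{\bh}\ge(1-\omega)\|\bh\|^2$. If
$(\bh,\bmu)$ is in the kernel, pairing the first component with $\bh$ gives
$\bh=\bo$. Then $\bmu=\bo$ by Lemma~\ref{l:pen}(iv). So $\Psi$ has a real analytic
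local inverse near $(\bb,\bo)$. By $(*)$, for $\tilde\bb$ near $\bb$ the point
$\pi(\tilde\bb)$ is the first component of $\Psi^{-1}(\tilde\bb,\bo)$. Thus $\pi$
is real analytic.

Near $\bu_0$, the sets $\Pi\subset Z$ are manifolds of the same dimension and
hence coincide. Since $\pi(\bu_0)=\bu_0$, the real analytic mapping
$\bff\circ\pi$ vanishes near $\bu_0$, and therefore on all of $B(\bu_0,r)$. So
$\pi(\bb)\in\Pi$. Points of $\Pi$ inside $B(\bu_0,2r)$ belong to $Z$, and those
outside are farther from $\bb$ than $\bu_0$ is. Hence $\pi(\bb)$ is the unique
nearest point of $\Pi$.

Finally, $Z$ is a manifold of codimension $\dim\cN$ near $\bx$, by
Lemma~\ref{l:pen}(iv). By $(*)$, every $\by\in Z$ close to $\bx$ equals
$\pi(\by+F'(\by)^\h\bla)$ and so lies in $\Pi$. Thus $\Pi=Z$ near $\bx$. This
proves (i), and (ii) is now contained in Lemma~\ref{l:pen}. \qed

For a manifold $\Pi$, the union of the balls $B(\bu_0,r)$ over all $\bu_0\in\Pi$
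is a tubular neighborhood in the sense of \cite[Theorem 3]{Zeng}, so
Theorem~\ref{t:tnt} contains that result. The proof applies without change to
real analytic equations on real spaces. If $J$ is surjective,
Lemma~\ref{l:pen} alone gives uniqueness and assertion (ii) for every real
mapping with Lipschitz Jacobian.

None of the constants in Theorem~\ref{t:tnt} can be improved.

\begin{theorem}[Optimality Theorem]\label{t:opt}
Let $\cQ$ be the manifold of \S\ref{s:quad}. For every $0<\omega\le1$ there is a
point $\bp\in\cQ$ such that, with $L=1/\|\bp\|$:
\begin{itemize}
\item[\em (i)] if $\omega=1$, then $\reach(\cQ,\bp)=\rho_*/L$;
\item[\em (ii)] if $\omega<1$, then the least Lipschitz constant of the
projection on $B(\bp,\rho(\omega)/L)$ is exactly $1/(1-\omega)$.
\end{itemize}
Furthermore, Theorem~\ref{t:tnt} becomes false if the radius $2r$ in
Definition~\ref{d:sys} is replaced by $cr$ with $0<c<2$.
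\end{theorem}

{\bf Proof.}
Let $\bq$ be any real point of $\cQ$. For $\bz\in\cQ$ and $\by=\bz-\bq$ we have
$2\bq^\tr A\by+\by^\tr A\by=0$. With $\bb=\bq+\omega A\bq$, it follows that
\[ \|\bz-\bb\|^2-\|\bq-\bb\|^2
=\|\by\|^2+\omega\,\mathrm{Re}(\by^\tr A\by)\ge0. \]
Hence
\begin{equation}\label{foot}
\bq\mbox{ is a nearest point of }\cQ\mbox{ to }\bq+\omega A\bq.
\end{equation}

We now choose $\bp$ and $\bq$ so that the last three terms of (\ref{id}) vanish.
With the constants (\ref{par}), let
\[ \alpha_1=\frac{\omega\tau+k}{\omega+k},\qquad
\alpha_2=\frac{\omega\tau-k}{\omega-k}. \]
We have $k/\omega=\omega/(1+\sqrt{1+\omega^2})\le\sqrt2-1\le\tau$, while
$1-\alpha_1=\omega(1-\tau)/(\omega+k)$ and
$1-\alpha_2=\omega(1-\tau)/(\omega-k)$. Thus $0\le\alpha_2<\alpha_1<1$. Put
\[ p_1=\sqrt{\frac{1-\alpha_2^2}{\alpha_1^2-\alpha_2^2}},\qquad
p_2=\sqrt{\frac{1-\alpha_1^2}{\alpha_1^2-\alpha_2^2}}, \]
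\[ \bp=(p_1,p_2,0),\qquad\bq=(\alpha_1p_1,\alpha_2p_2,0),\qquad
\bb=\bq+\omega A\bq. \]
Both $\bp$ and $\bq$ lie on $\cQ$. Apply (\ref{id}) to $\bx=\bq-\bp$, $\be=A\bp$
and $\bg=A\bq$. Here $D=0$ because $A$ is an isometry, and
$E=2(\bq^\tr A\bq-\bp^\tr A\bp)=0$. The choice of $\alpha_1,\alpha_2$ makes
$k\bx+\omega(\bg-\tau\be)=\bo$. Therefore
\[ \|\bb-\bp\|=\rho(\omega)\,\|\bp\|=\rho(\omega)/L. \]

(i) For $\omega=1$ the construction gives
\[ \bp=\Big(1+\tfrac1{\sqrt2},\ \sqrt{\tfrac12+\sqrt2},\ 0\Big),\qquad
\bq=(1,0,0),\qquad\bb=(2,0,0), \]
with $\|\bp\|^2=2+2\sqrt2$ and $\|\bb-\bp\|^2=2$. By (\ref{foot}), for $t>0$ the
point $(2\sqrt{1+t^2},0,0)$ has the two nearest points $(\sqrt{1+t^2},\pm t,0)$.
It tends to $\bb$ as $t\to0$, so $\reach(\cQ,\bp)\le\rho_*/L$.
Theorem~\ref{t:tnt} gives equality.

(ii) For $\omega<1$, the projection is analytic on $B(\bp,\rho_*/L)$, which
contains $\bb$. Let $\bq(t)=(\sqrt{q_1^2+t^2},\,q_2,\,t)\in\cQ$. By (\ref{foot}),
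$\pi(\bq(t)+\omega A\bq(t))=\bq(t)$ for small real $t$. Differentiating at $t=0$
shows that $\pi'(\bb)$ maps $(0,0,1-\omega)$ to $(0,0,1)$. Since $\pi'$ is
continuous and $\bb$ is on the boundary of $B(\bp,\rho(\omega)/L)$, the supremum
of $\|\pi'\|$ on that ball is at least $1/(1-\omega)$. Again Theorem~\ref{t:tnt}
gives equality.

For the last assertion take $\Pi=\{0,cr\}\subset\CC$ and $f(z)=z$ on $B(0,cr)$.
Every $L>0$ is admissible, yet $cr/2\in B(0,r)$ has two nearest points. \qed

All points used in part (i) lie in the real plane $z_3=0$. So the real hyperbola
$z_1^2-z_2^2=1$ has local reach $\rho_*/L<1/L$ at $(p_1,p_2)$. This is the
counterexample to \cite[Theorem 5.2]{LT} mentioned in the introduction.

In terms of Smale's invariant we obtain the following. Its second part does not
need Theorem~\ref{t:tnt}; it adapts the classical $1/(2\gamma)$ separation bound
for isolated zeros (see \cite{Dedieu}).

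\begin{corollary}\label{c:gamma}
Let $\bff$, $\bu_0$ and $\gamma$ be as in \S\ref{s:gamma}, and let
$\Pi=\bff^{-1}(\bo)$.
\begin{itemize}
\item[\em (i)] $\reach(\Pi,\bu_0)\ge1/(8\gamma)$. If $\bff$ is quadratic, then
$\reach(\Pi,\bu_0)\ge\rho_*/(2\gamma)$, and the constant $\rho_*/2>0.32$ is
optimal.
\item[\em (ii)] If the Jacobian is surjective and $\gamma\le\bar\gamma$ at every
point of $\Pi$, then every point at distance less than $1/(4\bar\gamma)$ from
$\Pi$ has a unique nearest point.
\end{itemize}
\end{corollary}

{\bf Proof.}
Part (i) follows from \S\ref{s:gamma} and Theorems~\ref{t:tnt} and \ref{t:opt},
since $L=2\gamma$ for the equation of $\cQ$. For (ii), let $\bx$ and $\bx+\bh$ be
nearest points to $\bb$, at distance $d<1/(4\bar\gamma)$. Then
$\bar\gamma\|\bh\|<1/2$. With $\cN$ the normal space at $\bx$, the Taylor series
of $\bff'(\bx)^\dagger\bff$ at $\bx$ gives
\[ \|P_\cN\bh\|\le\frac{\bar\gamma\|\bh\|^2}{1-\bar\gamma\|\bh\|}
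\le2\bar\gamma\|\bh\|^2. \]
Since $\bb-\bx\in\cN$, we get
$\|\bh\|^2=2\ip{\bb-\bx}{\bh}\le4\bar\gamma d\,\|\bh\|^2$, so $\bh=\bo$. \qed

The constant $1/8$ improves the $1/14$ of \cite{BCL} but is not optimal. Part (ii)
shows that the uniform tube of width $1/(5\bar\gamma)$ implied by \cite{LT} does
exist. We do not decide whether the pointwise bound $1/(5\gamma)$ holds.

\section{Tubular neighborhoods for geometric models}

In \cite{Zeng} an algebraic problem is modeled by an equation
$\bff(\bu,\bv)=\bo$ in the data $\bu\in\cU$ and the solution $\bv\in\cV$, and
$\Pi$ consists of the data for which a solution exists. At the exact pair
$\bz_0=(\bu_0,\bv_0)$, the Jacobian $J=\bff'(\bz_0)$ is surjective and
$\bff_\bv(\bz_0)$ is injective. Then $\ker J$ is the graph of a linear mapping $S$
from a subspace $\cT\subset\cU$ to $\cV$. The condition number of the problem
along $\Pi$ is
\[ \kappa=\|S\|\le\|\bff_\bv(\bz_0)^\dagger\|\,\|\bff_\bu(\bz_0)\|. \]

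\begin{theorem}[Geometric Regularization Theorem]\label{t:model}
In this setting let $L>0$ and
\[ \chi=\sqrt{1+\kappa^2},\qquad R=\frac1{L\chi},\qquad
r=\frac1{7L(1+\kappa^2)}. \]
Assume that
\begin{itemize}
\item[\em (a)] $\bff$ is holomorphic on $B(\bz_0,R)\subset\cU\times\cV$, and
$J^\dagger\bff'$ is $L$-Lipschitz there;
\item[\em (b)] a point $\bu\in B(\bu_0,2r)$ lies in $\Pi$ if and only if $\bff$
has a zero $(\bu,\bv)\in B(\bz_0,R)$.
\end{itemize}
Then every $\bb\in B(\bu_0,r)$ has a unique nearest point $\pi(\bb)\in\Pi$, and
$\bff$ has a unique zero of the form $(\pi(\bb),\bv(\bb))$ in $B(\bz_0,R)$. The
projection $\pi$ and the regularized solution $\bv(\cdot)$ are real analytic,
with Lipschitz constants at most $3$ and $5\chi$ respectively.

For all $L>0$ and $\kappa\ge0$ there is such a model with
$\reach(\Pi,\bu_0)\le7r$.
\end{theorem}

{\bf Proof.}
We eliminate $\bv$ and apply Theorem~\ref{t:tnt}. Assume $\bz_0=\bo$. Let $\cN$ be
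the orthogonal complement of $\cT$ in $\cU$, identified with $\cN\times\{\bo\}$.
Define $\iota\bu=(\bu,SP_\cT\bu)$, so that $\|\iota\|\le\chi$, and let
$\cM=(\iota\,\cU)^\perp$. The space $\iota\,\cU$ is the orthogonal sum of $\ker J$
and $\cN$. Hence $F=J^\dagger\bff$ takes values in $\cN\oplus\cM$, and
$F'(\bo)=P_\cN+P_\cM$. Since $J$ is surjective, $F$ and $\bff$ have the same zeros.

For all $\bu$ and $\bv$,
\[ \|\bv\|\le\kappa\|\bu\|+\|\bv-SP_\cT\bu\|\le\chi\,\|(\bo,\bv)-\iota\bu\|. \]
So $\|\bv\|\le\chi\|P_\cM(\bo,\bv)\|$. As $\dim\cM=\dim\cV$, the mapping
$\bv\mapsto P_\cM(\bo,\bv)$ has an inverse $G:\cM\to\cV$ with $\|G\|\le\chi$.
Define
\[ H(\bu,\bv)=\iota\bu+\big(\bo,\ GP_\cM F(\bu,\bv)\big). \]
From $GP_\cM(\bu,\bv)=\bv-SP_\cT\bu$ we get $H'(\bo)=I$. Also $H(\bo)=\bo$, and
$H'$ is Lipschitz with constant $\chi L=1/R$. Thus, on $B(\bo,R)$,
\begin{equation}\label{H}
\|H'(\bz)-I\|\le\frac{\|\bz\|}R<1,\qquad
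\|H(\bz)\|\ge\|\bz\|-\frac{\|\bz\|^2}{2R}.
\end{equation}
By the first inequality, $H$ is biholomorphic from this ball onto an open set. By
the second, the part of that set in $B(\bo,R/2)$ is relatively closed, so it is
all of $B(\bo,R/2)$.

For $\|\bu\|<2r$ we have $\|\iota\bu\|<2R/7$, so $\zeta(\bu)=H^{-1}(\iota\bu)$ is
defined and holomorphic. Since $H$ preserves the first component, $\zeta(\bu)$ is
the only point $(\bu,\bv)\in B(\bo,R)$ at which $P_\cM F$ vanishes. By (b), the
mapping $\bg=P_\cN F\circ\zeta$ has zero set $\Pi\cap B(\bo,2r)$. Its Jacobian at
$\bo$ is $P_\cN$, which maps onto $\cN$.

Let $\theta=\|\zeta(\bu)\|/R$. By (\ref{H}), $\theta-\theta^2/2\le2/7$, that is,
$(1-\theta)^2\ge3/7$. Differentiating $H(\zeta(\bu))=\iota\bu$ twice gives
\[ \|\zeta'\|\le\frac\chi{1-\theta},\qquad
\|\zeta''\|\le\frac{\chi^2}{R\,(1-\theta)^3}. \]
The values of $\zeta''$ lie in $\{\bo\}\times\cV$, which $P_\cN F'(\bo)$
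annihilates. Therefore
\[ \|\bg''\|\le L\|\zeta'\|^2+L\,\theta R\,\|\zeta''\|
\le\frac{L\chi^2}{(1-\theta)^3}\le\Big(\frac73\Big)^{3/2}L\chi^2=:\tilde L. \]
So $\bg$ is an $(r,\tilde L)$-system, and
\[ (\tilde Lr)^2=\frac7{27}<\frac49\Big(\frac6{\sqrt{13}}-1\Big)=\rho(2/3)^2. \]
Theorem~\ref{t:tnt} with $\omega=2/3$ gives the assertions about $\pi$. The
required zero is $\zeta(\pi(\bb))$. It is real analytic in $\bb$, with Lipschitz
constant at most $3\sqrt{7/3}\,\chi<5\chi$.

For the last assertion take $\bu=(u_1,u_2)\in\CC^2$, $v\in\CC$, $\bz_0=\bo$ and
\[ \bff(\bu,v)=\Big(u_2-\frac L2\Big(\frac{u_1+\kappa v}\chi\Big)^2,\
\frac{v-\kappa u_1}\chi\Big). \]
The rows of $J$ are orthonormal, (a) holds, and the condition number is $\kappa$.
The zeros are given by $v=\kappa u_1$ and $u_2=L\chi^2u_1^2/2$. Let $\Pi$ be the
parabola defined by the latter equation. Then (b) holds, because
$\|(\bu,v)\|\le\chi\|\bu\|$ at every zero. For real $s>1/(L\chi^2)$, the squared
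distance from $(0,s)$ to the point of $\Pi$ with real coordinate $u_1=t$ is
$s^2+(1-L\chi^2s)\,t^2+O(t^4)$. So the origin is not a nearest point, and the
symmetry $u_1\mapsto-u_1$ produces two nearest points. Hence
$\reach(\Pi,\bo)\le1/(L\chi^2)=7r$. \qed

Hypothesis (b) is the quantitative form of conditions (iii) and (iv) in the
Geometric Modeling Theorem \cite[Theorem 1]{Zeng}. Every model covered by that
theorem satisfies (a) and (b) for all large $L$. Indeed, as $\bu\to\bu_0$ in
$\Pi$ its solution tends to $\bv_0$, and the tangency of $\bff^{-1}(\bo)$ to
$\ker J$ gives $\|(\bu,\bv)-\bz_0\|\le(\chi+o(1))\|\bu-\bu_0\|$.

\section{The admissible data error: Concluding remarks and examples}

Once the structure of the solution is known, the theorems above replace the
requirement of sufficiently accurate data by an explicit tolerance. It is
$\rho_*/L$ for equations in the data alone, provided they describe the manifold
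on the doubled ball. For a model with a solution variable it is of order
$1/(L(1+\kappa^2))$. So the sensitivity of the regularized solution is of the
order of the condition number, while the worst-case tolerance decreases with its
square. The factors $6$ and $7$ in Theorems~\ref{t:conv} and \ref{t:model} are not
claimed to be the best.

\begin{example}\em
Theorem~\ref{t:tnt} gives the following trade-off. The radii are rounded down.
\[
\begin{array}{l|ccccc}
\omega & 1/3 & 1/2 & 2/3 & 9/10 & 1\\ \hline
\mbox{radius}\times L & 0.315 & 0.444 & 0.543 & 0.627 & 0.643\\
\mbox{Lipschitz constant} & 1.5 & 2 & 3 & 10 & \mbox{unbounded}
\end{array}
\]
Since $\pi(\bu_0)=\bu_0$, data with error $\varepsilon<0.444/L$ are projected to
within $2\varepsilon$ of the exact data.
\end{example}

\begin{example}\em
Consider a matrix of rank one with singular value $\sigma$. By \S\ref{s:rank} and
Theorem~\ref{t:tnt}, every perturbation of Frobenius norm below $0.643\,\sigma$ has
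a unique nearest matrix of rank at most one. The matrix
$\mathrm{diag}(\sigma/2,\sigma/2,0,\ldots,0)$ has more than one, and its distance
from $\mathrm{diag}(\sigma,0,\ldots,0)$ is $\sigma/\sqrt2<0.708\,\sigma$. The
general theorem thus recovers more than $90\%$ of the true radius without the
singular value decomposition, even though the doubled ball contains the zero
matrix, where the variety is singular.
\end{example}

\end{document}
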